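# How Large Are the Inverse Sets of Multidimensional Scaling?

Claude

*Autonomous unpublished manuscript*

**Abstract:** The dissimilarity matrices for which a given configuration is a stationary point, a local minimum, a global minimum, or the full-dimensional solution of STRESS form four nested convex sets. We compare their volumes, for unit weights, a fixed dimension $p$, and a large number $n$ of distinct points. If $p\ge2$, every configuration is a saddle point on all but a fraction $e^{-cn^2}$ of its stationary set, where $c>0$ depends only on $p$. Measured in ratios of dissimilarities to distances, the full-dimensional set has the same volume for all configurations, to leading exponential order. For well-conditioned configurations it is an exponentially small part of the global set. For the regular polygon all three inclusions lose a factor exponential in $n^2$. We also describe typical members of the stationary and full-dimensional sets. For the polygon, typical stationary dissimilarities are on average inversely proportional to the distances.

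**Keywords:** Metric multidimensional scaling; Inverse map; Volume; Saddle points; Analytic center.

## 1. Introduction

Metric multidimensional scaling (MDS) starts from nonnegative dissimilarities $\Delta=\{\delta_{ij}\}$ between $n$ objects. It looks for an $n\times p$ configuration $\mathbf Z$ whose interpoint distances $d_{ij}(\mathbf Z)$ make the STRESS

$$\sigma(\mathbf Z)=\sum_{i<j}(\delta_{ij}-d_{ij}(\mathbf Z))^2 \tag{1.1}$$

small. All weights in this paper are equal to one, and $N=n(n-1)/2$ is the number of pairs.

De Leeuw and Groenen (1997) reversed the problem by fixing a configuration $\mathbf X$ and letting $\Delta$ vary. This leads to four *inverse sets*,

$$K_{full}\subseteq K_{global}\subseteq K_{local}\subseteq K_{stat}. \tag{1.2}$$

From right to left, they contain the matrices for which $\mathbf X$ is stationary, a local minimum in $p$ dimensions, a global minimum in $p$ dimensions, and a minimum over configurations of all dimensions. De Leeuw and Groenen proposed the size of these sets as an indication of how reliably $\mathbf X$ represents the data. For examples with up to six points, they counted the vertices of the polytope $K_{stat}$ at which $\mathbf X$ is a minimum. De Leeuw (2012) returned to the inverse problem and supplied software.

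We ask the corresponding question about volume. *If $\Delta$ is drawn uniformly from the matrices for which $\mathbf X$ is stationary, how likely is $\mathbf X$ to be a minimum, and what does $\Delta$ look like?* To our knowledge this has not been studied. For fixed $p$, distinct points, and large $n$, the answers are as follows.

- For $p\ge2$ and **every** $\mathbf X$, the probability that $\mathbf X$ is a local minimum is at most $e^{-cN}$, with $c>0$ depending only on $p$ (Theorem 5.2). For $p=1$ such a bound holds for being a global minimum (Theorem 5.3).
- A typical member of $K_{stat}$ consists of exponential noise multiplied by the reciprocals of the rates at which the distances grow under a certain motion of $\mathbf X$ (Theorem 4.1).
- In the coordinates $\delta_{ij}/d_{ij}(\mathbf X)$, the volume of $K_{full}$ is $e^{N+o(N)}$ for every $\mathbf X$. A typical member consists of exponential noise multiplied by the distances (Theorem 6.1).
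- If $\mathbf X$ is well conditioned, full-dimensional scaling certifies its global optimality on only an exponentially small part of $K_{global}$ (Theorem 6.3).
- The regular $n$-gon is a local minimum with probability $(2/3)^{N+o(N)}$ and the full-dimensional solution with probability $(1/2)^{N+o(N)}$. Each inclusion in (1.2) loses an exponential factor (Theorem 7.1).

Recent work on minima and saddle points in MDS, such as Criscitiello (2026) and Yan and Zhao (2026) for S-STRESS, fixes Euclidean data and varies the configuration. The work closest to ours in method concerns general polytopes. Barvinok and Hartigan (2010) and Barvinok and Rudelson (2022) estimate volumes by placing independent exponential variables at the analytic center. Section 3 adapts their method to nonlinear constraints, and Theorem 4.1 is essentially an instance of it. Their method does not tell us on which side of the Hessian condition the center lies. Deciding this for all configurations at once is the main step, taken in Lemma 5.1.

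## 2. Using Ratios

Throughout, $\mathbf X$ is centered, has rank $p$, and has distinct rows $x_i$. We write $d_{ij}=d_{ij}(\mathbf X)$ and $u_{ij}=(x_i-x_j)/d_{ij}$. Sums without limits run over the pairs $i<j$. Vectors in $R^N$ are multiplied and divided entrywise. The symbol $|\cdot|$ denotes the Euclidean or Frobenius norm, and $\|\cdot\|$ the operator norm. All asymptotic statements are for $n\to\infty$. They are uniform in $\mathbf X$, but may depend on $p$ and on constants declared fixed.

As coordinates for $\Delta$ we use the ratios $b_{ij}=\delta_{ij}/d_{ij}$. This linear change affects neither ratios of volumes nor uniform distributions. With $\mathbf A_{ij}=(e_i-e_j)(e_i-e_j)'$, define

$$\mathbf B(b)=\sum b_{ij}\mathbf A_{ij},\qquad \mathbf H(b)=\sum b_{ij}\,\mathbf A_{ij}\otimes(\mathbf I-u_{ij}u_{ij}').$$

Then $\mathbf B(\mathbf 1)=n\mathbf J$, where $\mathbf J$ is the centering matrix. The stationary equations are $\mathbf B(b)\mathbf X=n\mathbf X$, so

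$$K_{stat}=R^N_+\cap(\mathbf 1+S),\qquad S=\{s:\mathbf B(s)\mathbf X=\mathbf 0\}. \tag{2.1}$$

The subspace $S$ has codimension at most $np$. Its orthogonal complement consists of the vectors with entries $(x_i-x_j)'(y_i-y_j)$, for $\mathbf Y\in R^{n\times p}$. Volumes of the inverse sets are taken in $\mathbf 1+S$. We write $\mathbf\Pi$ for the projector onto the vectors in $R^n$ orthogonal to $\mathbf 1$ and to the columns of $\mathbf X$.

For $b\in K_{stat}$ the stationary equations give

$$\sum b_{ij}d_{ij}^2=\sum d_{ij}^2, \tag{2.2}$$

so $K_{stat}$ is bounded. Expanding the squares and using (2.2), we find for $\mathbf Z$ of any dimension that

$$\sigma(\mathbf Z)-\sigma(\mathbf X)=\sum b_{ij}(d_{ij}(\mathbf Z)-d_{ij})^2+\operatorname{tr}\mathbf Z'(n\mathbf J-\mathbf B(b))\mathbf Z. \tag{2.3}$$

This is affine in $b$, so all four sets are convex. It also gives $\sigma(\mathbf X+\varepsilon\mathbf W)=\sigma(\mathbf X)+\varepsilon^2Q_b(\mathbf W)+o(\varepsilon^2)$ as $\varepsilon\to0$, where

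$$Q_b(\mathbf W)=\sum|w_i-w_j|^2-\sum b_{ij}\,|(\mathbf I-u_{ij}u_{ij}')(w_i-w_j)|^2. \tag{2.4}$$

The second sum is the quadratic form of $\mathbf H(b)$. Since $Q_b(\mathbf X)>0$, the configuration is a saddle point whenever $Q_b$ takes a negative value. Finally,

$$K_{full}=\{b\in K_{stat}:\mathbf B(b)\preceq n\mathbf J\}, \tag{2.5}$$

as in Theorem 6.2 of De Leeuw and Groenen (1997). Sufficiency is clear from (2.3), and necessity follows by taking $\mathbf Z=(\mathbf X,\varepsilon z)$.

## 3. Measuring Convex Sets

Let $\zeta\in R^N$ have independent exponential entries with mean one. We call a sequence of random vectors $\xi\in R^N_+$ *asymptotically exponential* if it has two properties.

1. For every $t\ge0$ and every sequence of nonrandom sets $F$ of pairs,
$$N^{-1}\big(\#\{ij\in F:\xi_{ij}>t\}-e^{-t}\,\#F\big)\to0\quad\text{in probability}.$$
2. The means satisfy $N^{-1}\sum|E\xi_{ij}-1|\to0$.

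We shall often rescale coordinates. On a subspace of codimension $k$, multiplication by a positive vector $\beta$ multiplies volumes by

$$\exp\Big\{\sum\log\beta_{ij}+O\big(k\max|\log\beta_{ij}|\big)\Big\}, \tag{3.1}$$

because the singular values of the restricted map interlace the $\beta_{ij}$.

**Lemma 3.1 (Upper).** *Let $K$ be a convex set in an affine subspace of $R^N$ of codimension $\nu\le np$. Suppose that $\xi\ge0$ and $\sum\xi_{ij}\le N+n$ on $K$.*

*(a) We have $\operatorname{vol}K\le e^{N+o(N)}$.*

*(b) Fix $M,\varepsilon>0$. There is $c=c(M,\varepsilon)>0$ such that, for large $n$ and all $\omega\in[0,M]^N$, the part of $K$ on which $\sum\omega_{ij}\xi_{ij}\le\sum\omega_{ij}-\varepsilon N$ has volume at most $e^{N-cN}$.*

*(c) If $\operatorname{vol}K\ge e^{N-o(N)}$, a uniform point of $K$ is asymptotically exponential.*

**Proof.** Take an orthonormal basis for the direction of the subspace. By the Cauchy–Binet formula, the squares of its maximal minors sum to one, and there are at most $N^\nu$ of them. Hence projection onto some set $L$ of $N-\nu$ coordinates is injective on the subspace and shrinks volumes by a factor of at most $N^{\nu/2}$. On the image of $K$, the density of $\zeta_L$ is at least $e^{-N-n}$. So for measurable $K'\subseteq K$,

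$$\operatorname{vol}K'\le e^{N+O(n\log n)}\,P(\zeta_L\in K'_L), \tag{3.2}$$

where $K'_L$ is the projection of $K'$. This proves (a).

For large $n$, the inequality in (b) implies $\sum_L\omega_{ij}(\xi_{ij}-1)\le-\varepsilon N/2$. We have $Ee^{-a(\zeta_{ij}-1)}=e^a/(1+a)\le e^{a^2/2}$ for $a\ge0$. Chernoff's bound therefore gives this event probability at most $\exp(-\varepsilon^2N/8M^2)$ under $\zeta_L$, and (3.2) proves (b).

In (c), the first property follows in the same way from Hoeffding's inequality, since the coordinates outside $L$ change the count by at most $\nu$. For the second, take $F=\{ij:E\xi_{ij}<1\}$ and integrate the first property over $0\le t\le t_0$. This gives $\sum_FE\xi_{ij}\ge(1-e^{-t_0})\#F-o(N)$ for every fixed $t_0$. Thus $\sum(1-E\xi_{ij})_+=o(N)$, and $\sum E\xi_{ij}\le N+n$ completes the proof. ■

**Lemma 3.2 (Section).** *Let $C\subseteq R^N_+$ be closed and convex, with $P(\zeta\in C)\ge1/2$, and let $m=E(\zeta\mid\zeta\in C)$. Let $V$ be a linear subspace of codimension $k$. If $\sum\xi_{ij}\ge a$ on $C\cap(m+V)$, then this section has volume at least $\frac12 6^{-k}e^a$.*

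**Proof.** Condition $\zeta$ on $C$ and project it onto $V^\perp$. The resulting density $f$ is log-concave (Prékopa 1973). Its covariance matrix is at most $2\mathbf I$, so its entropy is at most $\frac k2\log(4\pi e)\le k\log6$. By Jensen's inequality, the value of $f$ at its mean is at least $6^{-k}$. That value is the integral of $e^{-\sum\xi_{ij}}/P(\zeta\in C)$ over the section, which is at most $2e^{-a}$ times the volume. ■

The next lemma finds a nearly maximal volume of perturbations with small spectral effect. From now on $R=n^{4/5}$.

**Lemma 3.3 (Noise).** *Fix $0<\theta<1$. Let $\beta\in[\frac12,4]^N$, and let $V$ be a linear subspace of codimension $k$. For large $n$ there is a set $U\subseteq V$ with*

$$\log\operatorname{vol}U\ge N+\sum\log\beta_{ij}-o(N)-O(k),$$

*such that every $s\in U$, with $b=\beta+s$, satisfies*

$$b\ge0,\qquad\|\mathbf B(s)\|\le R,\qquad\|\mathbf H(s)\|\le R,\qquad\max_i\sum_{j\ne i}(\theta-4b_{ij})_+\le\theta^2n. \tag{3.3}$$

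**Proof.** Let $C$ be the convex set of $\xi\ge0$ for which

- $\mathbf B(\beta(\xi-\mathbf 1))$ and $\mathbf H(\beta(\xi-\mathbf 1))$ have norm at most $R/2$;
- $\sum\xi_{ij}\ge N-n^{3/2}$;
- $\sum_{j\ne i}(\theta-\xi_{ij})_+\le\theta^2n$ for every $i$.

We claim that $\alpha=P(\zeta\in C)$ tends to one. Let $\mathbf M$ be either matrix in the first condition, evaluated at $\zeta$. In the expansion of $E\operatorname{tr}\mathbf M^4$, a term vanishes unless each pair in it is repeated. It also vanishes if it consists of two disjoint pairs. There remain $O(n^3)$ bounded terms, so $P(\|\mathbf M\|>R/2)=O(n^3/R^4)\to0$. The second condition holds with probability tending to one by Chebyshev's inequality. So does the third, by Hoeffding's inequality and $E(\theta-\zeta_{ij})_+\le\theta^2/2$.

The conditional mean $m$ lies in $C$ and satisfies $\alpha m\le\mathbf 1$. Define

$$U=\{\alpha\beta(\xi-m):\xi\in C\cap(m+V/\beta)\}.$$

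The volume bound follows from Lemma 3.2, (3.1), and $\alpha^N=e^{-o(N)}$. The norm bounds hold because $\xi$ and $m$ both lie in $C$. The remaining conditions follow from $b\ge\alpha\beta\xi\ge\xi/4$. ■

## 4. The Stationary Set

The *analytic center* $b^*$ of $K_{stat}$ is the maximizer of $\sum\log b_{ij}$. It is positive, because $\mathbf 1\in K_{stat}$. It is characterized among the positive points of $K_{stat}$ by the condition that $g=1/b^*$ is orthogonal to $S$. Thus, for some $\mathbf Y$,

$$g_{ij}=(x_i-x_j)'(y_i-y_j)>0. \tag{4.1}$$

If the points move with velocities $y_i$, all distances increase. The dissimilarities at the center, $\delta^*_{ij}=1/u_{ij}'(y_i-y_j)$, are the reciprocals of the rates of increase. The function $\sum g_{ij}b_{ij}$ is constant on $K_{stat}$. Evaluating it at $b^*$ and at $\mathbf 1$ gives

$$\sum g_{ij}b_{ij}=\sum g_{ij}=N. \tag{4.2}$$

**Theorem 4.1 (Center).** *In the coordinates $\xi=gb$, that is, $\xi_{ij}=\delta_{ij}/\delta^*_{ij}$, the volume of $K_{stat}$ is $e^{N+o(N)}$, and a uniform point of $K_{stat}$ is asymptotically exponential.*

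**Proof.** In these coordinates the set is $R^N_+\cap(\mathbf 1+gS)$, and $\sum\xi_{ij}=N$ on it. Apply Lemma 3.2 with $C=R^N_+$, and then parts (a) and (c) of Lemma 3.1. ■

**Corollary 4.2 (Reciprocal).** *Suppose that $\sum_{j\ne i}(x_i-x_j)/d_{ij}^2=\mu x_i$ for all $i$ and some $\mu>0$. Then $\delta^*_{ij}=n/(\mu d_{ij})$.*

**Proof.** The vector with entries $n/(\mu d_{ij}^2)$ lies in $K_{stat}$, and its reciprocal has the form (4.1). ■

The hypothesis says that $\mathbf X$ is a critical point of $\prod d_{ij}$ among configurations of the same norm. It holds for regular polygons, and for the zeros of Hermite polynomials on the line. For such configurations, typical data that make $\mathbf X$ stationary have their large dissimilarities where $\mathbf X$ has its small distances.

## 5. Local and Global Minima

Let $p\ge2$. Summing (2.4) over the $np$ coordinate directions gives $2pN-2(p-1)\sum b_{ij}$. Hence

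$$Q_b\succeq0\quad\text{implies}\quad\sum b_{ij}\le\frac p{p-1}N. \tag{5.1}$$

We show that the analytic center violates this bound by a fixed margin, even after its large entries are truncated.

Let $\mathbf G$ be the symmetric matrix with entries (4.1) and zero diagonal. Its quadratic form vanishes on the range of $\mathbf\Pi$, so $\mathbf G$ has at most $p+1$ negative eigenvalues. The next lemma uses only this fact and positivity. By the Cauchy–Schwarz inequality, it implies that the arithmetic mean of the $g_{ij}$ is at least $\gamma^2-o(1)$ times their harmonic mean.

**Lemma 5.1 (Means).** *For each $p\ge2$ there are constants $\gamma>0$ and $M$, with $\gamma^2>p/(p-1)$, that have the following property. Let $\mathbf G$ be symmetric, with zero diagonal, positive off-diagonal entries, and at most $p+1$ negative eigenvalues. Then there is $\kappa\in[0,M]^N$ with*

$$\sum g_{ij}\kappa_{ij}^2\le\sum g_{ij},\qquad\sum\kappa_{ij}\ge\gamma N-Mn.$$

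**Proof.** Write $g_{ij}=v_i'v_j-a_i'a_j$, with $a_i\in R^{p+1}$ and $v_i\in R^n$. The zero diagonal gives $|a_i|=|v_i|=r_i$, say, and $r_i>0$ because no row of $\mathbf G$ vanishes. By compactness, we can choose the representation that minimizes $\sum_ir_i$. (This balancing is in the spirit of Hersch 1970.) Put $q_i=a_i/r_i$, a unit vector.

For any $(p+1)\times n$ matrix $\mathbf C$, the flow $\dot a=\mathbf Cv$, $\dot v=\mathbf C'a$ preserves all $g_{ij}$. It changes $\sum_ir_i$ at the rate $\sum_iq_i'\mathbf Cv_i$. Minimality therefore gives

$$\sum_iq_iv_i'=\mathbf 0. \tag{5.2}$$

Let $0<\eta<1$ and $\tau_{ij}=q_i'q_j$. Define

$$\kappa_{ij}=f(\tau_{ij}),\qquad f(\tau)=\Big(\frac{1+\eta\tau}{1-\eta\tau}\Big)^{1/2},\qquad M=f(1).$$

Drop the subscripts for a moment. We have $g=v_i'v_j-r_ir_j\tau\le r_ir_j(1-\tau)$ and $\eta(1-\tau)\le1-\eta\tau$. Therefore

$$\tfrac12g(\kappa^2-1)=\eta\tau g+\frac{\eta^2\tau^2g}{1-\eta\tau}\le\eta\tau g+\eta\tau^2r_ir_j=\eta\,(q_i'q_j)(v_i'v_j).$$

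This holds for $i=j$ as well. Summed over all $i$ and $j$, the right side is $\eta\,|\sum_iq_iv_i'|^2$, which is zero by (5.2). This proves the first inequality.

For the second, let $\tau$ be the inner product of two independent uniform points on the unit sphere of $R^{p+1}$. For every integer $l\ge0$,

$$n^{-2}\sum_{i,j}\tau_{ij}^l=\Big|n^{-1}\sum_iq_i^{\otimes l}\Big|^2\ge E\tau^l,$$

since averaging the tensor over all rotations cannot increase its norm (Sidelnikov 1974). The function $f(\tau)=(1+\eta\tau)(1-\eta^2\tau^2)^{-1/2}$ has nonnegative Taylor coefficients. So the mean of $\kappa_{ij}$ over all $i,j$ is at least

$$\gamma=Ef(\tau)=E(1-\eta^2\tau^2)^{-1/2}.$$

Removing the diagonal gives the second inequality.

It remains to choose $\eta$. Let $I_l=\int_0^\pi\sin^l\varphi\,d\varphi$. As $\eta\uparrow1$, the constant $\gamma$ increases to $I_{p-2}/I_{p-1}$. By the Cauchy–Schwarz inequality $I_{p-1}^2<I_{p-2}I_p$, so

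$$\Big(\frac{I_{p-2}}{I_{p-1}}\Big)^2>\frac{I_{p-2}}{I_p}=\frac p{p-1}.$$

Any fixed $\eta$ close enough to one will do. ■

**Theorem 5.2 (Saddle).** *For each $p\ge2$ there are $c>0$ and $n_0$ such that every configuration of $n\ge n_0$ distinct points is a saddle point on all but a fraction $e^{-cN}$ of its stationary set. In particular,*

$$\operatorname{vol}K_{local}\le e^{-cN}\operatorname{vol}K_{stat}.$$

**Proof.** Apply Lemma 5.1 to (4.1), and put

$$\omega_{ij}=(2\gamma\kappa_{ij}-\gamma^2g_{ij}\kappa_{ij}^2)_+.$$

Then $\omega_{ij}\le2\gamma M$ and $\omega_{ij}\le1/g_{ij}$. By the lemma and (4.2), $\sum\omega_{ij}\ge\gamma^2N-O(n)$. If $Q_b\succeq0$ and $\xi=gb$, then (5.1) gives

$$\sum\omega_{ij}\xi_{ij}\le\sum b_{ij}\le\frac p{p-1}N.$$

Since $\gamma^2>p/(p-1)$, Lemma 3.1(b) applies. Comparison with the Center Theorem finishes the proof. ■

On the line, $K_{local}=K_{stat}$ by (2.4). The loss then occurs at the next inclusion.

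**Theorem 5.3 (Line).** *There are $c>0$ and $n_0$ such that, for $p=1$ and every configuration of $n\ge n_0$ distinct points, $\operatorname{vol}K_{global}\le e^{-cN}\operatorname{vol}K_{stat}$.*

**Proof.** Let $x_1<\dots<x_n$, so that $y_1<\dots<y_n$ by (4.1). Put $h=\lfloor n/4\rfloor$ and $D=\{h+1,\dots,n-h\}$. Let $\ell=x_{n-h}-x_{h+1}$ and $\ell'=y_{n-h}-y_{h+1}$. At least $n^2/16$ pairs have $g_{ij}\ge\ell\ell'$, so $\ell\ell'\le8$ by (4.2).

At a stationary point, moving $x_i$ to the right by $t$ changes STRESS by

$$(n-1)t^2-4\sum_{j>i}\delta_{ij}(t-d_{ij})_+.$$

At a global minimum this is nonnegative. Taking $t=2\ell$ and summing over $i\in D$ shows that the sum of the $\delta_{ij}$ over pairs within $D$ is at most $2N\ell$.

For pairs within $D$ put $\omega_{ij}=\min\{2^{144},\ell'/(y_j-y_i)\}$, and put $\omega_{ij}=0$ otherwise. Since $\delta_{ij}=\xi_{ij}/(y_j-y_i)$, we have $\sum\omega_{ij}\xi_{ij}\le16N$ on $K_{global}$.

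Now cut $[y_{h+1},y_{n-h}]$ into $2^l$ equal intervals. As $\#D\ge n/2$, at least $n^2/2^{l+3}-n/2$ pairs within $D$ have $y_j-y_i\le2^{-l}\ell'$. Give each such pair the amount $2^{l-1}$, for $l=1,\dots,144$. No pair receives more than $\omega_{ij}$ in total, so

$$\sum\omega_{ij}\ge144\,n^2/16-O(n)\ge18N-O(n).$$

Apply Lemma 3.1(b) and the Center Theorem. ■

## 6. Full-dimensional Scaling

The condition (2.5) is a matrix inequality of order $n$ that depends on $\mathbf X$. To leading order, only its trace affects the volume.

**Theorem 6.1 (Full).** *In the coordinates $b_{ij}=\delta_{ij}/d_{ij}$, uniformly over all configurations of distinct points in a fixed dimension $p\ge1$,*

$$\operatorname{vol}K_{full}=e^{N+o(N)}.$$

*A uniform point $b$ of $K_{full}$ is asymptotically exponential.*

**Proof.** Taking traces in (2.5) gives $\sum b_{ij}\le N$. By Lemma 3.1, only the lower bound on the volume needs proof.

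We first construct a matrix that provides room in (2.5) and has small off-diagonal entries, however uneven $\mathbf X$ may be. Let $r=\lceil n^{1/10}\rceil$, and let $D$ be a uniformly random set of $r$ objects. Let $\mathbf\Pi_D$ project onto the vectors supported on $D$ and orthogonal to $\mathbf 1$ and to the columns of $\mathbf X$. Its rank is at least $r-p-1$. Put $\mathbf T=(n/r)E\mathbf\Pi_D$. Each object belongs to $D$ with probability $r/n$, and each pair with probability at most $(r/n)^2$. Hence

$$\mathbf 0\preceq\mathbf T\preceq\mathbf I,\qquad\operatorname{tr}\mathbf T\ge n-n(p+1)/r,\qquad|T_{ij}|\le r/n\quad(i\ne j).$$

Also $\mathbf T\mathbf 1=\mathbf 0$ and $\mathbf T\mathbf X=\mathbf 0$.

At most $2n(p+1)/r$ eigenvalues of $\mathbf T$ are below $1/2$. Let $V$ consist of the $s$ for which $\mathbf B(s)$ annihilates the corresponding eigenvectors. Then $V\subseteq S$, and $V$ has codimension $O(n^{1.9})$. Moreover, $s\in V$ and $\|\mathbf B(s)\|\le R$ imply $\mathbf B(s)\preceq2R\mathbf T$.

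Define $b^0_{ij}=1+2RT_{ij}$, so that $\mathbf B(b^0)=n\mathbf J-2R\mathbf T$. We have $b^0_{ij}\ge1-2Rr/n=1-o(1)$. Apply the Noise Lemma with all $\beta_{ij}$ equal to $1-2Rr/n$. It gives $U\subseteq V$ with $\operatorname{vol}U\ge e^{N-o(N)}$, and $b^0+U\subseteq K_{full}$ by (2.5).

It remains to supply the directions of $S$ orthogonal to $V$. Let $b^1_{ij}=1+\Pi_{ij}/2$, so that $b^1_{ij}\ge1/2$ and $\mathbf B(b^1)=n\mathbf J-\mathbf\Pi/2$. If $s\in S$ and $|s|\le1/(4n)$, then $\|\mathbf B(s)\|\le2\sqrt n\,|s|\le1/2$, and hence $b^1+s\in K_{full}$. In particular $b^1+U_1\subseteq K_{full}$, where $U_1$ is a centered cube of side $1/(2n^2)$ in $S\cap V^\perp$. By convexity, $K_{full}$ contains

$$(1-1/n)(b^0+U)+(1/n)(b^1+U_1).$$

The volume of this set is at least $(1-1/n)^N(2n^3)^{-O(n^{1.9})}\operatorname{vol}U=e^{N-o(N)}$. ■

Thus the center of gravity of $K_{full}$ is the distance matrix of $\mathbf X$, up to a mean relative error that tends to zero. In ratio coordinates, the leading order of the volume cannot distinguish reliable configurations from unreliable ones.

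Condition (2.5) is the usual certificate that a minimum is global. To see how much it misses, call $\mathbf X$ *$\lambda$-conditioned* if $\mathbf X'\mathbf X\succeq\lambda n\max_i|x_i|^2\,\mathbf I$. Necessarily $\lambda\le1$. We need a perturbation bound of Procrustes type; the last step of its proof is the argument of Tu et al. (2016).

**Lemma 6.2 (Rigidity).** *Let $\mathbf X$ be $\lambda$-conditioned and put $\rho=\lambda/400$. Every $\mathbf Z\in R^{n\times p}$ can be moved by an isometry of $R^p$ so that*

$$\sum(d_{ij}(\mathbf Z)-d_{ij})^2\ge\rho n|\mathbf Z-\mathbf X|^2.$$

**Proof.** Scale so that $\max|x_i|=1$, and center $\mathbf Z$. Put

$$\varepsilon_i^2=n^{-1}\sum_j(d_{ij}(\mathbf Z)-d_{ij})^2,\qquad\varepsilon^2=n^{-1}\sum_i\varepsilon_i^2.$$

Then $|z_i|\le n^{-1}\sum_jd_{ij}(\mathbf Z)\le2+\varepsilon_i$. Project each $z_i$ onto the ball of radius 2, and center again. The result $\mathbf Z_1$ satisfies $|\mathbf Z-\mathbf Z_1|\le\sqrt n\,\varepsilon$.

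Over all $n^2$ ordered pairs, the root mean square of $d_{ij}(\mathbf Z_1)-d_{ij}$ is at most $3\varepsilon$. Also $d_{ij}(\mathbf Z_1)+d_{ij}\le6$. Double centering the difference of the squared distances shows that $\mathbf\Gamma=\mathbf Z_1\mathbf Z_1'-\mathbf X\mathbf X'$ has $|\mathbf\Gamma|\le9n\varepsilon$.

Apply to $\mathbf Z$ and $\mathbf Z_1$ an orthogonal transformation that makes $\mathbf X'\mathbf Z_1$ symmetric and positive semidefinite. Put $\mathbf W=\mathbf Z_1-\mathbf X$ and $\mathbf M=\mathbf Z_1+\mathbf X$. Then $2\mathbf\Gamma=\mathbf W\mathbf M'+\mathbf M\mathbf W'$, the matrix $\mathbf W'\mathbf M$ is symmetric, and $\mathbf M'\mathbf M\succeq\lambda n\mathbf I$. Hence

$$2|\mathbf\Gamma|^2=\operatorname{tr}\mathbf W'\mathbf W\mathbf M'\mathbf M+\operatorname{tr}(\mathbf W'\mathbf M)^2\ge\lambda n|\mathbf W|^2.$$

It follows that $|\mathbf Z-\mathbf X|\le14\varepsilon\sqrt{n/\lambda}$. The sum in the statement equals $n^2\varepsilon^2/2$. ■

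**Theorem 6.3 (Certificate).** *Fix $p\ge1$ and $\lambda>0$. There are $c>0$ and $n_0$ such that, for every $\lambda$-conditioned configuration of $n\ge n_0$ distinct points,*

$$\operatorname{vol}K_{full}\le e^{-cN}\operatorname{vol}K_{global}.$$

**Proof.** Let

$$t_{ij}=-n\Pi_{ij}=1+n\,x_i'(\mathbf X'\mathbf X)^{-1}x_j.$$

Then $\mathbf B(t)=n\mathbf\Pi$, so $t\in S$ and $\sum t_{ij}=N-O(n)$. Also $|t_{ij}|\le2/\lambda$.

Take $\theta=\rho/4$, $\varepsilon=\rho^2/64$, and $\beta=\mathbf 1+\varepsilon t$. From $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we get $\sum\log\beta_{ij}\ge\varepsilon N/2-O(n)$. The Noise Lemma with $V=S$ gives a set $\beta+U\subseteq K_{stat}$ of volume at least $e^{N+\varepsilon N/2-o(N)}$. By the Full Theorem, it suffices to show that this set lies in $K_{global}$.

Let $b=\beta+s$ with $s\in U$. Place $\mathbf Z\in R^{n\times p}$ as in Lemma 6.2, and write $\mathbf W=\mathbf Z-\mathbf X$ and $e_{ij}=d_{ij}(\mathbf Z)-d_{ij}$. Since $e_{ij}^2\le2|w_i|^2+2|w_j|^2$, the last condition in (3.3) gives

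$$4\sum b_{ij}e_{ij}^2\ge\theta\sum e_{ij}^2-\sum(\theta-4b_{ij})_+e_{ij}^2\ge(\theta\rho-2\theta^2)n|\mathbf W|^2=8\varepsilon n|\mathbf W|^2.$$

The matrix $n\mathbf J-\mathbf B(b)=-\varepsilon n\mathbf\Pi-\mathbf B(s)$ annihilates $\mathbf X$ and has norm at most $\varepsilon n+R$. So (2.3) yields

$$\sigma(\mathbf Z)-\sigma(\mathbf X)\ge(\varepsilon n-R)|\mathbf W|^2,$$

which is nonnegative for large $n$. ■

## 7. The Polygon Example

De Leeuw and Groenen (1997, Table 3) examined four, five, and six equally spaced points on a circle. We now let the number of points grow. Identify the plane with the complex numbers, and take $x_j=\exp(2\pi\mathrm ij/n)$.

**Theorem 7.1 (Polygon).** *For the regular $n$-gon, the volumes in ratio coordinates behave as in Table 1. For each function $\phi$ in its last column, the ratios $\delta_{jl}/\phi(d_{jl})$ of a uniform point of the corresponding set are asymptotically exponential.*

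Table 1: The inverse sets of the regular $n$-gon.

| Set | Limit of $(\text{volume})^{1/N}$ | Typical mean dissimilarity $\phi(d)$ |
|---|---|---|
| $K_{stat}$ | $2e$ | $2/d$ |
| $K_{local}$ | $4e/3$ | $12d/(4+3d^2)$ |
| $K_{global}$ | all limit points strictly between $e$ and $4e/3$ | not determined |
| $K_{full}$ | $e$ | $d$ |

**Proof.** The last row is the Full Theorem.

*The stationary set.* Corollary 4.2 applies with $\mu=(n-1)/2$, so $b^*_{jl}=(2+o(1))/d_{jl}^2$. Since $\prod_{l\ne j}d_{jl}=n$, we have $\sum\log b^*_{jl}=N\log2+o(N)$. All $|\log b^*_{jl}|$ are $O(\log n)$, so the first row follows from the Center Theorem and (3.1).

*Upper bound for the local set.* Moving only point $j$, in the radial direction, gives by (2.4)

$$\sum_{l\ne j}b_{jl}(1-d_{jl}^2/4)\le n-1.$$

Sum over $j$ and combine with (2.2), which here reads $\sum b_{jl}d_{jl}^2=n^2$. We obtain

$$\sum b_{jl}/\beta_{jl}\le N+n/3,\qquad\text{where }\beta_{jl}=\frac{12}{4+3d_{jl}^2}. \tag{7.1}$$

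As a function of the angle $\varphi$ between the two points, $\beta$ is a multiple of a Poisson kernel:

$$\beta(\varphi)=\frac{4/3}{|1-e^{\mathrm i\varphi}/3|^2}=\frac32\sum_{k=-\infty}^{\infty}3^{-|k|}e^{\mathrm ik\varphi}.$$

Thus $\sum\log\beta_{jl}=N\log(4/3)+o(N)$. Lemma 3.1(a), applied in the coordinates $\xi=b/\beta$, gives $\operatorname{vol}K_{local}\le(4e/3)^{N+o(N)}$.

*Lower bound for the local set.* Suppose $b_{jl}$ is an even function of the angle, with discrete Fourier coefficients $\hat b_k=n^{-1}\sum_lb(2\pi l/n)x_l^{-k}$. Then $\mathbf B(b)\mathbf X=n(\hat b_0-\hat b_1)\mathbf X$.

Write a displacement as $w_j=\sum_ka_kx_j^k$, with $k$ taken modulo $n$, so that $|\mathbf W|^2=n\sum_k|a_k|^2$. Since $u_{jl}^2=-x_jx_l$, the squared component of $w_j-w_l$ orthogonal to $u_{jl}$ is

$$\tfrac12|w_j-w_l|^2+\tfrac12\operatorname{Re}\frac{(w_j-w_l)^2}{x_jx_l}.$$

Substitution in (2.4) gives

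$$\frac2{n^2}Q_b(\mathbf W)=\sum_{k\ne0}(2-\hat b_0+\hat b_k)|a_k|^2-\operatorname{Re}\sum_k(\hat b_1-\hat b_{k-1})a_ka_{2-k}. \tag{7.2}$$

We have $\hat\beta_k=\frac32 3^{-|k|}+o(1)$, uniformly for $|k|\le n/2$. Hence $\tilde\beta=\beta/(\hat\beta_0-\hat\beta_1)$ lies in $K_{stat}$ and has the same limiting coefficients. Insert these limits in (7.2).

- The terms with $k=1$ contribute $|a_1|^2+\operatorname{Re}a_1^2\ge0$.
- All coefficients in the first sum are at least $1/2$.
- In the second sum, the coefficients for $k=0,2$ vanish. Those for $k\ne0,1,2$ have absolute value at most $1/2$, so these terms are dominated by the corresponding terms of the first sum.

Consequently $Q_{\tilde\beta}(\mathbf W)\ge-o(n)|\mathbf W|^2$.

Call $\mathbf W$ *normal* if $a_0=0$ and $a_1$ is real, that is, if it is orthogonal to translations and to the infinitesimal rotation. For $b=\mathbf 1$, formula (7.2) gives $Q_{\mathbf 1}(\mathbf W)\ge\frac n2|\mathbf W|^2$ for normal $\mathbf W$.

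Fix $0<\varepsilon<1$, and apply the Noise Lemma to $(1-\varepsilon)\tilde\beta+\varepsilon\mathbf 1$ with $V=S$. Every resulting $b$ lies in $K_{stat}$, and for normal $\mathbf W$ it satisfies

$$Q_b(\mathbf W)\ge\big(\varepsilon n/2-o(n)-R\big)|\mathbf W|^2.$$

Each configuration near $\mathbf X$ is congruent to $\mathbf X+\mathbf W$ for a small normal $\mathbf W$. So $b\in K_{local}$ for large $n$. Letting $n\to\infty$ and then $\varepsilon\to0$ gives $\operatorname{vol}K_{local}\ge(4e/3)^{N-o(N)}$. By (7.1) and Lemma 3.1(c), $b/\beta$ is asymptotically exponential. This completes the second row.

*The global set.* The polygon is $\frac12$-conditioned, so the lower bound follows from Theorems 6.1 and 6.3.

For the upper bound, wind the polygon twice around the circle by taking $z_j=x_j^2$. Then $\sum d_{jl}(\mathbf Z)^2=n^2$ as well. On $K_{global}$ we must therefore have $\sum\delta_{jl}d_{jl}(\mathbf Z)\le\sum\delta_{jl}d_{jl}=n^2$. With $\xi=b/\beta$ and $\omega_{jl}=\beta_{jl}d_{jl}d_{jl}(\mathbf Z)\le12$, this says

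$$\sum\omega_{jl}\xi_{jl}\le2N+n.$$

But the substitution $s=\sin(\varphi/2)$ shows that

$$\frac1N\sum\omega_{jl}\to\frac{48}\pi\int_0^1\frac{s^2\,ds}{1+3s^2}=\frac{16}\pi-\frac{16}{3\sqrt3}=2.0137\ldots>2.$$

By (7.1) and Lemma 3.1(b), $\operatorname{vol}K_{global}\le e^{-cN}(4e/3)^N$ for some $c>0$ and all large $n$. ■

So for almost all data that make a large regular polygon a local minimum, the doubly wound polygon has lower STRESS. We have not determined the exact growth rate of $K_{global}$. For $p\ge2$, we have proved the exponential gap between $K_{global}$ and $K_{local}$ only in this example.
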